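# Optimal Gaussian cores for Tyler's covariance matrix estimator in high dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—Drašković and Pascal compare Tyler's estimator, computed from $N$ centered complex elliptical observations of dimension $m$, with the sample covariance matrix (SCM) of $N$ hidden Gaussian vectors, the cores. The squared distance between the two shapes is about $m/N$. We determine how far this can be improved when $m\to\infty$, $N/m\to\infty$ and $m^2/N\to\kappa\in[0,\infty]$. We allow any estimator based on the directions of the observations, and any Gaussian sample from which these directions can be generated, without knowing the scatter matrix, with vanishing total variation error. The least number of cores is $N-(\sqrt N-m)_+^2/m+o(N/m)$. With fewer cores, the limiting error is an explicit functional of the Marchenko–Pastur law. The least squared distance, in the worst case over the scatter matrix, is $(2\sqrt\kappa-\kappa+o(1))\,m/N$ for $\kappa\le1$ and $(1+o(1))\,m/N$ for $\kappa\ge1$. In this regime, the original approximation is thus optimal to first order exactly when $\kappa\ge1$.**

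***Index Terms*—Tyler's estimator, complex elliptically symmetric distributions, Wishart distribution, Le Cam deficiency, Marchenko–Pastur law**

## I. INTRODUCTION

Most adaptive methods in signal processing start from an estimated covariance matrix. For Gaussian data, the sample covariance matrix (SCM) is sufficient and Wishart-distributed, which makes these methods tractable. For complex elliptically symmetric (CES) data, a standard replacement is Tyler's estimator [2]–[5]. It uses only the directions of the observations, so its law does not depend on their radial distribution. However, it is defined implicitly.

Drašković and Pascal [1] attach to each of the $N$ observations a Gaussian vector with the same direction, now called its core. For fixed dimension $m$, they obtain the limit law of the difference between Tyler's estimator and the SCM of the cores. Up to scale, the squared distance between the two matrices is about $m/N$, whereas the squared estimation error is about $m^2/N$. This comparison was extended to other M-estimators and to eigendecompositions in [6], [7]. For growing dimension, approximations by sample covariance matrices appear in [8]–[10] and error bounds in [11], [12].

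The cores are useful because the directions are generated from them by a rule that does not involve the scatter matrix. Every procedure applied to the directions thereby becomes a randomized procedure applied to a Wishart matrix. Nothing forces one core per observation, however. Tyler's estimator has the asymptotic variance of an SCM built from only $Nm/(m+1)$ vectors [4]. This suggests that about $N/m$ cores are superfluous, and that removing them might close the gap found in [1].

We settle this question for $m\to\infty$ and $N/m\to\infty$, allowing a vanishing total variation error. Only a fraction $(1-m/\sqrt N)_+^2+o(1)$ of those $N/m$ cores can be removed. The squared distance can be reduced by the same fraction, and no estimator based on the directions does better for all scatter matrices. When $N\le m^2$, nothing can be gained to first order.

The error we compute is a deficiency in the sense of Le Cam [13]. The closest earlier result is that of Axelrod *et al.* [14]: $n$ Gaussian vectors with unknown covariance can imitate $n+\Theta(n/m)$ such vectors with a small constant error, and no more. Their construction gives our upper bound when $N\ll m^2$. Their lower bound does not apply here, since directions carry less information than Gaussian vectors and the loss has the same order $N/m$. We know of no earlier lower bound over the choice of cores.

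Section II gives the background. Section III states and proves the results, Section IV evaluates them numerically, and Section V concludes.

We write $^H$ for the conjugate transpose, $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, TV for total variation distance and $\Phi$ for the standard normal distribution function. The real space of $m\times m$ Hermitian matrices is $\mathbb H$, and $\Pi$ is the orthogonal projection onto its traceless subspace $\mathbb H_0$. Calligraphic letters such as $\mathcal A$ denote operators on $\mathbb H$, with identity $\mathcal I$. The letter $K$ denotes constants, and "whp" means with probability tending to one.

## II. BACKGROUND

### A. CES distributions and directions

Let $m\ge2$ and $N>m$. Centered CES observations with scatter matrix $M=AA^H$ have the form $\tau_iAw_i$, with $\tau_i>0$ and $w_i$ independent and uniform on the unit sphere of $\mathbb C^m$. The *direction* of a vector is the complex line it spans. A *sample* $z=(z_1,\dots,z_N)$ is a tuple of directions, any $m$ of which span $\mathbb C^m$. The law $P_M$ of the observed sample does not depend on the $\tau_i$, and [5]

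$$\frac{dP_M}{dP_I}(z)=(\det M)^{-N}\prod_{i=1}^N\Big(\frac{z_i^HM^{-1}z_i}{z_i^Hz_i}\Big)^{-m}.\tag{1}$$

Directions determine $M$ only up to scale, so we use

$$d(M_1,M_2)=\|\Pi\log(M_1^{-1/2}M_2M_1^{-1/2})\|_F .$$

This is the affine-invariant Riemannian distance between the matrices normalized to determinant one. It satisfies $d(e^E,e^{E'})\ge\|\Pi(E-E')\|_F$ for $E,E'\in\mathbb H$ [15, Ch. 6].

### B. Sample covariance matrix

Let $\mathbb T$ be the group of lower triangular matrices with positive diagonal, and $\mathbb T_1$ its subgroup of determinant one. Put $\bar L=L/(\det L)^{1/m}$.

For $n\ge m$ independent vectors $x_k\sim\mathbb CN_m(0,M)$, the SCM is $S=\frac1n\sum_kx_kx_k^H=LL^H$ with $L\in\mathbb T$. The tuple $(L^{-1}x_k)_k$ is independent of $L$, and its law is free of $M$. When $M=I$ we write $L_n$ for $L$. By Bartlett's decomposition, its density is

$$f_n(L)\propto e^{-n\|L\|_F^2}\prod_{j=1}^m l_{jj}^{\,2(n-j)+1}.\tag{2}$$

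Let $\mathbb L$ be the real space of lower triangular matrices with real diagonal, with Euclidean norm $|X|=\|X+X^H\|_F$. Operators on $\mathbb H$ act on $\mathbb L$ through the isometry $X\mapsto X+X^H$. We have

$$\|X\|\le|X|,\qquad |XX'|\le\sqrt2\min(\|X\||X'|,\,|X|\|X'\|).$$

A standard Gaussian vector $\xi$ of $\mathbb L$ satisfies $\mathbb E\|\xi\|^2=O(m)$.

For $H\in\mathbb T$, uniformly in $m$,

$$|H-I|=(1+o(1))\,\|\log HH^H\|_F\quad\text{if either side tends to }0.\tag{3}$$

Indeed, $HH^H-I=G+G^H+GG^H$ with $G=H-I$, and $\|GG^H\|_F\le|G|^2/2$. This proves (3) when $|G|\to0$. If the right side tends to $0$, the same identity shows that $|G|$ cannot reach $1$ along the Cholesky factors of $(HH^H)^t$, $0\le t\le1$. Hence $|G|\le2\|HH^H-I\|_F\to0$.

### C. Tyler's estimator

Tyler's estimator is the unique solution of determinant one [2], [3] of

$$T=\frac mN\sum_{i=1}^N\frac{z_iz_i^H}{z_i^HT^{-1}z_i}.$$

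Write $T=CC^H$ with $C=C(z)\in\mathbb T_1$. The *configuration* is the sample $u=C^{-1}z$. Represented by unit vectors, it satisfies $\sum_iu_iu_i^H=(N/m)I$. For $A\in\mathbb T$, the sample $Az$ has the same configuration as $z$, and $C(Az)=\bar AC(z)$.

For any unit vectors $v_1,\dots,v_N$, define a positive semidefinite operator $\Gamma_v$ on $\mathbb H$ by

$$\langle E,\Gamma_vE\rangle=\frac{m^2}N\sum_{i=1}^N\big(v_i^H(\Pi E)v_i\big)^2 .$$

Then $\Gamma_vI=0$ and $\operatorname{tr}\Gamma_v=m^2-m$.

### D. Core representations

A *representation with $n$ cores* is a Markov kernel $R$, not depending on $M$, that maps $n\ge m$ independent $\mathbb CN_m(0,M)$ vectors to a sample $z$. Its error, and the least possible error, are

$$e(R)=\sup_M\mathrm{TV}(\text{law of }z,\;P_M),\qquad\delta(m,N,n)=\inf_Re(R).$$

The *standard representation* is that of [1]: $n=N$ and $z_i$ is the direction of $x_i$. Its error is zero. For fixed $m$, the theorem of [1] implies that $N\,d(T,S)^2$ converges in law to $\chi^2_{m^2-1}/m$.

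An *estimator* $\widehat M$ is any measurable positive definite function of $z$.

### E. Results used in the proofs

**(F1)** [16, Theorem 1 and Remark 2]. Take $N$ i.i.d. vectors in $\mathbb R^p$, $p\to\infty$, with norms $O(\sqrt p)$ and uniformly subexponential one-dimensional marginals. Whp, their empirical second-moment matrix is within $K\max(\sqrt{p/N},p/N)$ of its mean in operator norm.

**(F2)** [17, Theorem 2.1]. Let $p/N\to\kappa\in(0,\infty)$. Suppose $X\in\mathbb R^p$ satisfies $(X^\top AX-\operatorname{tr}A)/p\to0$ in probability for all sequences $A$ of bounded operator norm. Then the spectral distribution of the empirical second-moment matrix of $N$ independent copies of $X$ tends to the Marchenko–Pastur law

$$\mu_\kappa=(1-\kappa^{-1})_+\delta_0+\frac{\sqrt{(x_+-x)(x-x_-)}}{2\pi\kappa x}\mathbf 1_{[x_-,x_+]}(x)\,dx,\qquad x_\pm=(1\pm\sqrt\kappa)^2 .$$

We set $\mu_0=\delta_1$ and $\mu_\infty=\delta_0$.

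**(F3)** Let $P_k\propto e^{-V_k}$, $k=1,2$, be laws with smooth potentials on a convex set, with $\nabla^2V_1\succeq\frac14\mathcal I$. The logarithmic Sobolev inequality [18] and Pinsker's inequality give $\mathrm{TV}(P_1,P_2)^2\le\mathbb E_{P_2}|\nabla V_1-\nabla V_2|^2$.

**(F4)** The group $\mathbb T$ is solvable, hence amenable [19]. For each compact subset and each $\eta>0$, there is therefore a law on $\mathbb T$ that is within $\eta$ in TV of all its right translates by elements of that subset.

**(F5)** Let $\mathsf N(\mathcal A)$ be the centered Gaussian law on $\mathbb L$ with covariance $\mathcal I+\mathcal A/m$, and put

$$Q_{\mathcal A}(Y)=(\langle Y,\mathcal AY\rangle-\operatorname{tr}\mathcal A)/m .$$

Let $\mathcal A,\mathcal A'$ be self-adjoint with bounded operator norms, and let $m\to\infty$. By diagonalization and the central limit theorem, $Q_{\mathcal A}$ is asymptotically normal under $\mathsf N(\mathcal A')$, with mean $\operatorname{tr}(\mathcal A\mathcal A')/m^2$ and variance $2\operatorname{tr}(\mathcal A^2)/m^2$. The same argument applies to the log-likelihood ratio. It shows that the two laws are mutually contiguous and that

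$$\mathrm{TV}(\mathsf N(\mathcal A),\mathsf N(\mathcal A'))=\operatorname{erf}\big(\|\mathcal A-\mathcal A'\|_F/4m\big)+o(1).$$

## III. MAIN CONTRIBUTION

Throughout this section we assume

$$m\to\infty,\qquad\omega:=\sqrt{m/N}\to0,\qquad m^2/N\to\kappa\in[0,\infty].\tag{4}$$

We describe the number of cores by $a_m=m(N/n-1)$, so that a bounded $a_m$ corresponds to saving about $a_mN/m$ cores. Put

$$\lambda_\kappa=(1-\sqrt\kappa)_+^2=\min\operatorname{supp}\mu_\kappa,\qquad\gamma_\kappa=1-\lambda_\kappa .$$

**Theorem III.1** *Assume (4) and $a_m\to a\in[-\infty,\infty]$. Then*

$$\delta(m,N,n)\longrightarrow\operatorname{erf}\left(\frac14\Big[\int(a-x)_+^2\,d\mu_\kappa(x)\Big]^{1/2}\right).\tag{5}$$

*Consequently, under (4), $\delta(m,N,n)\to0$ if and only if*

$$n\ge N-\frac{(\sqrt N-m)_+^2}{m}-o(N/m).$$

**Theorem III.2** *Assume (4), and let $S$ denote the SCM of the cores.*

*(i) For any representations with $e(R)\to0$ and any numbers of cores, any estimators $\widehat M$ and any $\eta>0$,*

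$$\inf_M\ \mathbb P_M\Big(\frac Nm\,d(\widehat M,S)^2\le\gamma_\kappa-\eta\Big)\longrightarrow0 .$$

*(ii) There are representations with $e(R)\to0$ for which Tyler's estimator satisfies $\frac Nm\,d(T,S)^2\to\gamma_\kappa$ in probability, uniformly in $M$. For $\kappa\ge1$ the standard representation is one of them. For $\kappa=0$ one can make $T$ exactly proportional to $S$.*

**Remark III.1**

- In the sense of Theorem III.2, the factor $1/m$ of [1] can be replaced by $\gamma_\kappa/m$ and by nothing smaller.
- The choice $n\approx Nm/(m+1)$ corresponds to $a=1$. It allows a vanishing error only when $\kappa=0$.
- For $\kappa<\infty$, the mechanism is the following. Given $u$, the normalized error of Tyler's estimator has covariance close to $\mathcal I+\Gamma_u/m$, while the cores supply $(1+a/m)\mathcal I$. A representation can add noise but cannot remove it. Matching the unconditional variance involves the mean of the spectrum of $\Gamma_u$, whereas generating the sample involves its lower edge.
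- Some error must be tolerated in order to save cores. If $e(R)=0$, the form of the Gaussian density shows that $(\det M)^nP_M(\cdot)$ is nonincreasing in $M^{-1}$. By (1) and continuity, so is $(\det M^{-1})^{N-n}\prod_i(z_i^HM^{-1}z_i)^{-m}$ for all nonzero $z_i$. Taking every $z_i$ equal to the first basis vector and increasing $(M^{-1})_{22}$ gives $n\ge N$.

The proofs occupy the rest of this section.

### A. The standard representation

Let $B_n$ be diagonal with entries $\sqrt{1-(j-1)/n}$, and put $B=B_N$. If $a_m$ is bounded above, then $\|B_n-I\|=O(\omega^2)$ and $\|B_n-B\|=O(|a_m|/N)$.

**Lemma 1** *If $a_m$ is bounded above, $L_n$ can be coupled with a standard Gaussian $\xi\in\mathbb L$ so that $L_n=B_n+\xi/\sqrt n$ whp. If $a_m\to a\in\mathbb R$, then $\sqrt N(L_n-B)$ is within $o(1)$ of $\mathsf N(a\mathcal I)$ in TV, and*

$$\|L_n-I\|=O_P(\omega),\qquad|L_n-I|=(1+o_P(1))\,m/\sqrt N.\tag{6}$$

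*Proof:* By (2), the entries are independent and the off-diagonal ones are exactly Gaussian. Let $k=n-j+1$, $r_j=\sqrt n\,l_{jj}$ and $y_j=2(r_j-\sqrt k)$, so that $r_j^2\sim\mathrm{Gam}(k,1)$. The logarithmic derivative of the density of $y_j$ relative to $N(0,1)$ is

$$(y_j^2-2)/(4r_j).\tag{7}$$

Its mean square is $O(1/k)$. By the Gaussian logarithmic Sobolev inequality, the total relative entropy is $O(m/n)\to0$, which gives the coupling. The other claims follow from the bounds on $B_n$ and $\xi$. In particular, $\sqrt N|B_n-B|=O(|a_m|\omega)$. ∎

**Lemma 2** *In the standard representation, for every $M$:*

*(a) $\|\Gamma_u\|\le K(1+m^2/N)$ whp, and the spectral distribution of $\Gamma_u$ tends to $\mu_\kappa$ in probability;*

*(b) $d(T,S)=(1+o_P(1))\,\omega$;*

*(c) $d(\widehat M,S)\ge(1-o_P(1))\,\omega$, uniformly over $M$ and over estimators.*

The proof uses linearization, as in [8], and geodesic strong convexity, as in [11].

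*Proof:* By invariance, take $M=I$. Write $x_i=\sqrt{s_i}\,w_i$, with $s_i\sim\mathrm{Gam}(m,1)$ independent of the uniform unit vectors $w_i$. Put $c=m/N$ and $V=c\sum_iw_iw_i^H$.

*Step 1: independent directions.* By (F1), $\|V-I\|=o_P(1)$. Moreover,

$$\|V-I\|_F^2=\frac{m^2-m}N+c^2\sum_{i\ne j}\Big(|w_i^Hw_j|^2-\frac1m\Big).$$

Terms belonging to distinct pairs are uncorrelated and have variance $O(m^{-2})$. Thus $\|V-I\|_F\le2m/\sqrt N$ whp.

The operator $\Gamma_w$ is the empirical second-moment matrix of the vectors $m\Pi(w_iw_i^H)\in\mathbb H_0$. These have norm at most $m$ and covariance $\frac m{m+1}\mathcal I$ on $\mathbb H_0$. For a unit $E\in\mathbb H_0$, the variable $m\,w_i^HEw_i=\mathbb E[x_i^HEx_i\mid w_i]$ is uniformly subexponential, by Bernstein's and Jensen's inequalities. So (F1) gives $\|\Gamma_w\|\le K(1+m^2/N)$ whp.

The spectral distribution of $\Gamma_w$ tends to $\mu_\kappa$. For $\kappa=0$ this follows from (F1), and for $\kappa=\infty$ from $\operatorname{rank}\Gamma_w\le N$. Otherwise (F2) applies, because the normalized quadratic forms in its hypothesis are $O(1)$-Lipschitz in $w_i$ and so concentrate on the sphere.

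*Step 2: change of frame.* Let $A$ be any matrix, possibly depending on $w$, with singular values $1+o(1)$ and $\|AA^H-I\|_F=O(m/\sqrt N)$. Put $v_i=Aw_i/\|Aw_i\|$. For $E\in\mathbb H_0$ and $E'=A^HEA$,

$$v_i^HEv_i=(1+o(1))\,w_i^HE'w_i,\qquad\|E'\|_F=(1+o(1))\|E\|_F,$$

and $|\operatorname{tr}E'|\le\|E\|_F\|AA^H-I\|_F$. Hence

$$\langle E,\Gamma_vE\rangle\le K\big(\langle E',\Gamma_wE'\rangle+(\operatorname{tr}E')^2\big)\le K(1+m^2/N)\|E\|_F^2 .$$

If also $\operatorname{tr}E'=0$, then $\langle E,\Gamma_vE\rangle=(1+o(1))\langle E',\Gamma_wE'\rangle$. This holds on a subspace of $\mathbb H$ of codimension at most two. By the min–max principle, $\Gamma_v$ also has limiting spectral distribution $\mu_\kappa$.

*Step 3: $T$ is close to $V$.* Let $V_i=V-cw_iw_i^H$ and $q_i=w_i^HV_i^{-1}w_i$. Whp, all the events $\{\|V_i-I\|\le1/2\}$ hold. On the $i$th event,

$$\operatorname{Var}(q_i\mid V_i)\le4\|V_i-I\|_F^2/m^2,\qquad|\mathbb E[q_i\mid V_i]-\operatorname{tr}(V^{-1})/m|\le4/N .$$

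The variance bound has expectation $O(1/N)$, so $\sum_i(q_i-\operatorname{tr}(V^{-1})/m)^2=O_P(1)$. The numbers $t_i=w_i^HV^{-1}w_i=q_i/(1+cq_i)$ are 1-Lipschitz in $q_i$ and have average one. Therefore $\sum_i(t_i-1)^2=O_P(1)$.

Apply Step 2 with $A=V^{-1/2}$. Since $c\sum_it_iv_iv_i^H=I$, the traceless matrix $\Theta=c\sum_iv_iv_i^H-I$ equals $c\sum_i(1-t_i)v_iv_i^H$. By Cauchy–Schwarz,

$$\|\Theta\|_F^2\le\frac{\|\Gamma_v\|}N\sum_i(t_i-1)^2=o_P(\omega^2).$$

Consider $\phi(E)=c\sum_i\log(v_i^He^Ev_i)$ on $\mathbb H_0$. Along a ray $tE$ with $\|E\|_F=1$, its derivative at $0$ is $\langle\Theta,E\rangle$. Whp, for all such $E$, its second derivative at $0$ is

$$\operatorname{tr}\big(E^2(I+\Theta)\big)-\langle E,\Gamma_vE\rangle/m\ge1/2 .$$

The second derivative at $t$ is $c$ times a sum of variances of exponentially tilted spectral measures of $E$. For $t\le1$ the tilting densities are at least $e^{-2}$, so this derivative is at least $e^{-2}/2$. Thus $\phi$ has a critical point $E_*$ with $\|E_*\|_F\le30\|\Theta\|_F$.

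At a critical point, $e^{-E_*}$ solves Tyler's equation for $v$. Hence $T\propto V^{1/2}e^{-E_*}V^{1/2}$ and $d(T,V)=o_P(\omega)$. Step 2, applied to the inverse Cholesky factor of $V^{1/2}e^{-E_*}V^{1/2}$, proves (a).

*Step 4: the radii.* We have $S-V=\frac1N\sum_i(s_i-m)w_iw_i^H$. Put $Z=\Pi(S-V)$. In $\|Z\|_F^2$, the diagonal terms sum to $(1+o_P(1))\omega^2$, and the other terms are centered with total variance $O(N^{-2})$. Also $\|S-V-Z\|_F=O_P(N^{-1/2})$. Therefore

$$\|Z\|_F=(1+o_P(1))\omega,\qquad\|\log(V^{-1/2}SV^{-1/2})-Z\|_F=o_P(\omega).$$

Together with Step 3, this proves (b).

For (c), write $\widehat M\propto V^{1/2}e^{tE}V^{1/2}$, where $t\ge0$ and the unit matrix $E\in\mathbb H_0$ are functions of $w$. Then

$$d(\widehat M,S)\ge\|tE-Z\|_F-o_P(\omega),\qquad\|tE-Z\|_F^2\ge\|Z\|_F^2-\langle Z,E\rangle^2 .$$

Finally, $\mathbb E[\langle Z,E\rangle^2\mid w]\le\|\Gamma_w\|/(mN)=o_P(\omega^2)$. ∎

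We fix sets $U_m$ of configurations, with $P_I(u\in U_m)\to1$, on which the bound and the convergence in (a) hold uniformly.

### B. A statistic that measures added noise

The first lemma is the classical Hunt–Stein argument [19].

**Lemma 3** *Fix $m,N,n$ and $\eta>0$. There is a prior on $M=AA^H$, $A\in\mathbb T$, with the following property. Take any representation with $k\in\{n,N\}$ cores, and let $L=AL_k$ be the Cholesky factor of their SCM. Then the law of $(L_k,L,z)$ is within $\eta$ in TV of a law under which $L_k$ has density $f_k$ and is independent of $(L,z)$.*

*Proof:* Choose a compact set that contains each of $L_n$ and $L_N$ with probability at least $1-\eta/2$. Take the prior given by (F4) with tolerance $\eta/2$. Then $(L_k,AL_k)$ is within $\eta$ of the independent pair $(L_k,A)$. By sufficiency, the conditional law of $z$ given $(A,L_k)$ depends only on $L$. ∎

Under this prior, any estimate is essentially the Bartlett factor multiplied by an independent triangular matrix $H$. Such a multiplication both shifts and rescales the error. We remove the first-order effect of the rescaling by a linear correction.

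Let $\mathcal R_G$ be the operator $X\mapsto XG$ on $\mathbb L$. For self-adjoint $\mathcal A$, define $b\in\mathbb L$ by

$$\langle b,\sqrt NBG\rangle=\ell(G):=2\operatorname{tr}(\mathcal A\mathcal R_G)\quad\text{for all }G\in\mathbb L .$$

For $C\in\mathbb T_1$, put

$$F_{\mathcal A}(C)=Q_{\mathcal A}(Y)-\langle b,Y\rangle/m,\qquad Y=\sqrt N\big((\det B)^{1/m}C-B\big).$$

This statistic does not depend on $n$.

**Lemma 4** *Let $a_m$ be bounded above. For $H=I+G\in\mathbb T_1$, put $D=|G|^2/\omega^2$ and $W=(1+|a_m|)(1+D)$. With $\xi$ as in Lemma 1,*

$$F_{\mathcal A}(\bar L_nH)=\frac NnQ_{\mathcal A}(\xi)+a_m\frac{\operatorname{tr}\mathcal A}{m^2}+\frac{\langle G,\mathcal AG\rangle}{\omega^2}+o_P(W),\tag{8}$$

*uniformly over $H$ and over $\|\mathcal A\|\le K$. In particular, (8) holds for random $(\mathcal A,H)$ independent of $(L_n,\xi)$.*

*Proof:* For large $m$ we have $|a_m|\le m$. Also $\|H\|\le1+\omega\sqrt D$. Since $\|\mathcal R_G\|_F^2=\mathbb E|\xi G|^2=O(m|G|^2)$,

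$$|\ell(G)|=O(m^{3/2}|G|),\qquad|b|=O(m\omega).\tag{9}$$

Put $X=\sqrt{N/n}\,\xi$ and $\tau=(\det B/\det L_n)^{1/m}$. The variables $\log(l_{jj}/(B_n)_{jj})$ are independent, with means and variances $O(1/n)$. Hence

$$\tau-1=O_P\big(|a_m|/N+(mN)^{-1/2}\big).\tag{10}$$

This is both $o_P(1)$ and $o_P((1+|a_m|)/m)$.

Whp, the vector $Y$ associated with $\bar L_nH$ equals $\tau Y'$, where

$$Y'=XH+\theta,\qquad\theta=\sqrt NBG+\theta_1+\alpha B/|B|,$$

$$\theta_1=\sqrt N(B_n-B)H,\qquad\alpha=\sqrt N|B|(1-1/\tau).$$

Here $|\theta_1|=O(|a_m|\omega\|H\|)$ and $\alpha=O_P(1+|a_m|\omega)$. Both are $O_P(W)$ and $o_P(\sqrt{mW})$. Therefore $|\theta-\sqrt NG|=o_P(\sqrt{mW})$, and

$$\langle\theta,\mathcal A\theta\rangle=N\langle G,\mathcal AG\rangle+o_P(mW).$$

For deterministic $v\in\mathbb L$, we have $\langle XH,v\rangle=O_P(\|H\||v|)$. The only random part of $\theta$ is the scalar $\alpha$. Using (9), we obtain

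$$\langle XH,\mathcal A\theta\rangle=O_P(\sqrt m\,W),\qquad\langle b,Y'\rangle=\ell(G)+o_P(mW).$$

Next, $\mathbb E|XG|^2=O(m\omega^2D)$. The Gaussian quadratic form $2\langle X,\mathcal A(XG)\rangle$ has mean $(1+a_m/m)\ell(G)$ and standard deviation $O(\sqrt m|G|)$. By (9) again,

$$\langle XH,\mathcal A(XH)\rangle=\langle X,\mathcal AX\rangle+\ell(G)+o_P(mW).$$

The two terms $\ell(G)$ cancel, which leaves

$$\langle Y',\mathcal AY'\rangle-\langle b,Y'\rangle=\langle X,\mathcal AX\rangle+N\langle G,\mathcal AG\rangle+o_P(mW).$$

Since $|Y'|^2=O_P(m^2+mW)$, bounds (9) and (10) allow us to replace $Y'$ by $\tau Y'$ at cost $o_P(mW)$. Subtracting $\operatorname{tr}\mathcal A$ and dividing by $m$ gives (8). ∎

### C. Conditional laws when $\kappa<\infty$

In this subsection, $\kappa<\infty$ and $a_m\to a\in\mathbb R$. Define the convex set

$$\Omega=\{L\in\mathbb L:\ \|L-I\|\le\sqrt\omega,\ \ |L-I|\le2m/\sqrt N\}.$$

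By (6), any random matrix at distance $O_P(\omega)$ from $L_n$ in $\mathbb L$ lies in $\Omega$ whp. Put

$$E_1(L)=\Pi(L^HL),\qquad E_2(L)=mE_1(L)/\|L\|_F^2 .$$

Both have operator norm $O(\sqrt\omega)$ on $\Omega$.

**Lemma 5** *Let $\mathcal A$ be self-adjoint with bounded norm and $\mathcal AI=0$. Let $\psi$ be smooth on the region $\|E\|=O(\sqrt\omega)$ of $\mathbb H_0$, with $\nabla\psi(0)=0$ and $\|\frac mN\nabla^2\psi-\mathcal A\|=o(1)$ uniformly there. Suppose $L$ has density proportional to $f_ne^{\psi\circ E_k}$ on $\Omega$, with $k=1$ or $2$. Then $\sqrt N(L-B)$ is within $o(1)$ of $\mathsf N(a\mathcal I+\mathcal A)$ in TV.*

*Proof:* On $\Omega$, the differential of $E_1$ is $X\mapsto\Pi(X+X^H)$ up to $o(1)$ in operator norm. Its second differential is bounded, and $\|E_1\|_F=O(m/\sqrt N)=O(1)$. The scalar $m/\|L\|_F^2$ is $1+o(1)$, with first and second differentials $O(m^{-1/2})$ and $O(m^{-1})$. So $E_2$ has the same properties.

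Use the variable $Y=\sqrt N(L-B_n)$. Since $E_k(I)=0$ and $\sqrt N|B_n-I|=o(m)$, the chain rule gives, uniformly on $\Omega$,

$$|\nabla_Y(\psi\circ E_k)-\mathcal AY/m|=o(1),\qquad\|\nabla_Y^2(\psi\circ E_k)\|=O(1/m).$$

By (2), $\nabla_Y^2(-\log f_n)\succeq\frac n{2N}\mathcal I$. Thus $V_1=-\log f_n-\psi\circ E_k$ satisfies the hypothesis of (F3).

Take $V_2=\frac12\langle Y,(\frac nN\mathcal I-\mathcal A/m)Y\rangle$. The corresponding Gaussian law is within $o(1)$ of $\mathsf N(a\mathcal I+\mathcal A)$. By Lemma 1 and contiguity, it gives $\Omega$ probability $1-o(1)$. Under this law restricted to $\Omega$, the terms (7) have total mean square $O(m/n)$, since $r_j\ge\sqrt n/2$. Hence $\mathbb E_{P_2}|\nabla V_1-\nabla V_2|^2\to0$. We conclude by (F3) and $\sqrt N|B_n-B|\to0$. ∎

**Lemma 6** *Under $P_I$ one can write $C=\overline{L_*}$, where the conditional law of $\sqrt N(L_*-B)$ given $u$ is within $o_P(1)$ of $\mathsf N(\Gamma_u)$ in TV.*

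The proof starts from the classical conditional density given a configuration [20]. The conclusion is a high-dimensional instance of the link between conditional variance and observed information [21].

*Proof:* For $A\in\mathbb T_1$, let $J(A,z)=\prod_i(\|Az_i\|/\|z_i\|)^{-2m}$. By (1), this is the density relative to $P_I$ of the image of $P_I$ under $A^{-1}$. Since $J(AC,u)=J(A,Cu)J(C,u)$, the measure $J(C,u)^{-1}dP_I$ is invariant under $(C,u)\mapsto(AC,u)$. Given $u$, the matrix $C$ therefore has density proportional to $J(C,u)$ with respect to left Haar measure on $\mathbb T_1$.

With respect to left Haar measure on $\mathbb T$, the density of $L_N$ is proportional to $(\det L)^{2N}e^{-N\|L\|_F^2}$. So $\bar L_N$ has density proportional to $\|C\|_F^{-2mN}$ and is independent of $\|L_N\|_F$.

Let $\rho$ be distributed as $\|L_N\|_F$, independently of everything else, and put $L_*=\rho C/\|C\|_F$. Given $u$, its density is proportional to

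$$f_N(L)\prod_i\big(m\|Lu_i\|^2/\|L\|_F^2\big)^{-m}=f_N(L)\,e^{\psi(E_2(L))},$$

where $\psi(E)=-m\sum_i\log(1+u_i^HEu_i)$. Tyler's equation gives $\nabla\psi(0)=0$ on $\mathbb H_0$. As quadratic forms, $\frac mN\nabla^2\psi(E)=(1+O(\|E\|))\Gamma_u$.

In the standard representation, $C=\bar L_NH$ with $|H-I|=O_P(\omega)$, by Lemma 2(b) and (3). Both $\rho$ and $\|L_N\|_F$ equal $\sqrt m+O_P(N^{-1/2})$. Thus $|L_*-L_N|=O_P(\omega)$, and $\mathbb P(L_*\notin\Omega\mid u)=o_P(1)$. Lemma 5 with $n=N$, applied for $u\in U_m$, finishes the proof. ∎

**Lemma 7** *Let $\mathcal C\succeq0$ have bounded norm, with $\mathcal CI=0$ and $\operatorname{tr}\mathcal C\le m^2$. There is a random $H\in\mathbb T$, independent of $L_n$, such that $\sqrt N(L_nH-B)$ is within $o(1)$ of $\mathsf N(a\mathcal I+\mathcal C)$ in TV.*

*Proof:* For $Z\in\mathbb H_0$ with $\|Z\|_F\le2\omega$, let $H_Z^{-1}$ be the Cholesky factor of $I-Z$. By (2), $L_nH_Z$ has density $f_n(L)e^{n\langle Z,E_1(L)\rangle}/g(Z)$, where $g(Z)$ is the normalizing constant.

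Let $\nu$ be the centered Gaussian law on $\mathbb H_0$ with covariance $\mathcal C/(mN)$. Draw $Z$ from the law proportional to $g(Z)\mathbf 1\{\|Z\|_F\le2\omega\}\,\nu(dZ)$, and set $H=H_Z$. Completing the square shows that $L_nH$ has density proportional to

$$f_n(L)\exp\Big(\frac{n^2\langle E_1,\mathcal CE_1\rangle}{2mN}\Big)\;\nu\Big\{Z:\Big\|Z+\frac{n\,\mathcal CE_1}{mN}\Big\|_F\le2\omega\Big\}.$$

Under $\nu$, $\|Z\|_F^2$ has mean at most $\omega^2$ and variance $O(N^{-2})$. On $\Omega$, the shift inside the braces is $O(N^{-1/2})=o(\omega)$. So the last factor tends to one uniformly on $\Omega$. Also $|H-I|=O(\omega)$ by (3), so $L_nH\in\Omega$ whp. Lemma 5 now applies with $k=1$. ∎

### D. Proof of Theorem III.1

Cores can be discarded, so $\delta$ is nonincreasing in $n$ and vanishes for $n\ge N$. It therefore suffices to treat $0\le a<\infty$. Put $s^2=\int(a-x)_+^2d\mu_\kappa$.

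*Upper bound.* We use representations $z=Ly$, where $L$ is the Cholesky factor of $S$ and $y$ is an independent sample with a fixed law. Their error is the same for every $M$, so take $M=I$.

For $\kappa<\infty$, draw $u$ from its law under $P_I$. If $u\in U_m$, draw $H$ from Lemma 7 with $\mathcal C=(\Gamma_u-a\mathcal I)_+$. Otherwise put $H=I$. Output

$$z=LHu.\tag{11}$$

This sample has configuration $u$, and $C(z)=\overline{LH}$. By Lemmas 6 and 7, the error is at most

$$\sup_{u\in U_m}\mathrm{TV}\big(\mathsf N(a\mathcal I+\mathcal C),\mathsf N(\Gamma_u)\big)+o(1).$$

Since $a\mathcal I+\mathcal C-\Gamma_u=(a\mathcal I-\Gamma_u)_+$, this tends to $\operatorname{erf}(s/4)$ by (F5).

For $\kappa=\infty$, we use the sufficiency construction of [14]. Draw $N$ fresh standard Gaussian vectors $x_i'$ with SCM $L'L'^H$, and let $y_i$ be the direction of $L'^{-1}x_i'$. The error is at most $\mathrm{TV}(L_n,L_N)$. By Lemma 1 and (F5), this tends to $\operatorname{erf}(a/4)=\operatorname{erf}(s/4)$.

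*Lower bound.* Assume $s>0$ and fix $\varepsilon>0$. Let $\mathcal P_u$ be the projection onto the orthogonal complement of $\operatorname{span}\{u_iu_i^H\}$ in $\mathbb H$. Define

$$\mathcal A=\varepsilon\mathcal I+\begin{cases}(a\mathcal I-\Gamma_u)_+,&\kappa<\infty,\\ a\mathcal P_u,&\kappa=\infty.\end{cases}$$

With $h(x)=\varepsilon+(a-x)_+$, put

$$\beta_0=\varepsilon+\int x(a-x)_+\,d\mu_\kappa,\qquad\beta_1=a\int h\,d\mu_\kappa,\qquad\sigma^2=2\int h^2d\mu_\kappa .$$

Uniformly on $U_m$, we have $a_m\operatorname{tr}\mathcal A/m^2\to\beta_1$ and $2\operatorname{tr}(\mathcal A^2)/m^2\to\sigma^2$. Moreover, $\beta_1-\beta_0=s^2+\varepsilon(a-1)$.

We first show that, under $P_I$,

$$F_{\mathcal A}(C)\xrightarrow{d}N(\beta_0,\sigma^2).\tag{12}$$

Let $\kappa<\infty$. Lemma 4 with $n=N$ and $H=I$ gives $F_{\mathcal A}(\bar L)=Q_{\mathcal A}(\sqrt N(L-B))+o_P(1)$ when $\sqrt N(L-B)\sim\mathsf N(0)$. By contiguity, this remains true under $\mathsf N(\Gamma_u)$. Lemma 6, (F5) and $\int x\,d\mu_\kappa=1$ then give (12).

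Let $\kappa=\infty$. In the standard representation, $C=\bar L_NH$ with $(H,u)$ independent of $L_N$. By Lemma 2(b) and (3), $D\to1$ in probability. Both $I$ and $H^{-1}H^{-H}\propto C^{-1}SC^{-H}$ lie in $\operatorname{span}\{u_iu_i^H\}$. Since $H^{-1}H^{-H}=I-G-G^H+O(|G|^2)$ in Frobenius norm, we get $\langle G,\mathcal P_uG\rangle=O_P(\omega^4)$. So (8) reads $F_{\mathcal A}(C)=Q_{\mathcal A}(\xi)+\varepsilon+o_P(1)$, which gives (12).

Now let $R$ be any representation, and draw $A$ from the prior of Lemma 3 with $\eta\to0$. The sample $z'=A^{-1}z$ has a law within $e(R)$ of $P_I$. It has the same configuration $u$ as $z$, and $C(z')=\bar L_nH$ with $H=\bar L^{-1}C(z)$.

The pair $(H,u)$ is a function of $(L,z)$. At a cost $o(1)$ in TV, we may therefore treat it as independent of $L_n$. In (8), the term $\langle G,\mathcal AG\rangle/\omega^2\ge\varepsilon D$ absorbs the error $o_P(D)$. On the event $u\in U_m$, it follows that

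$$F_{\mathcal A}(C(z'))\ge Q_{\mathcal A}(\xi)+\beta_1-o_P(1).$$

Consider the event $\{u\in U_m,\ F_{\mathcal A}(C)\le(\beta_0+\beta_1)/2\}$, and put $t=(\beta_1-\beta_0)/(2\sigma)$. By (12), its probability under $P_I$ tends to $\Phi(t)$. For $z'$, its probability is at most $\Phi(-t)+o(1)$. Hence $\liminf e(R)\ge2\Phi(t)-1$.

As $\varepsilon\to0$, we have $t\to s/(2\sqrt2)$, and the bound tends to $\operatorname{erf}(s/4)$. This proves (5). The limit vanishes exactly when $a\le\lambda_\kappa$, and passing to subsequences gives the last assertion. ∎

### E. Proof of Theorem III.2

*(i)* Suppose that, along a subsequence, the infimum is at least $p>0$. By Theorem III.1, we may assume $a_m\to a\in[-\infty,\lambda_\kappa]$.

Draw $A$ from the prior of Lemma 3 with vanishing tolerance. Let $\widehat C\in\mathbb T_1$ be the normalized Cholesky factor of $\widehat M(z)$, and put $F=F_{\mathcal I}(\bar A^{-1}\widehat C)$. We compute the law of $F$ under $R$ and under the standard representation, with the same estimator. These two laws differ by at most $e(R)\to0$ in TV.

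In either case, $\bar A^{-1}\widehat C=\bar L_kH$, where $k$ is the number of cores and $H=\bar L^{-1}\widehat C$. By Lemma 3, we may treat $H$ as independent of $L_k$. Also $d(\widehat M,S)=\|\log HH^H\|_F$.

In the standard representation, Lemma 2(c) and (3) give $D\ge1-o_P(1)$. By (8), for every real $t$,

$$\limsup\mathbb P(F\le t)\le\Phi\big((t-1)/\sqrt2\big).\tag{13}$$

Under $R$, the event $D\le\gamma_\kappa-\eta/2$ has probability at least $p-o(1)$ and is independent of $\xi$. If $a=-\infty$, then (8) gives $F\to-\infty$ on this event, which contradicts (13). Otherwise $a+\gamma_\kappa\le1$, and (8) gives

$$\liminf\mathbb P(F\le t)\ge p\,\Phi\big((t-1+\eta/2)/\sqrt2\big).$$

The ratio of this bound to the one in (13) tends to infinity as $t\to-\infty$. This is again a contradiction.

*(ii)* For $\kappa\ge1$, the claim is Lemma 2(b). For $\kappa<1$, choose $n$ with $a_m\to\lambda_\kappa$, which is possible because $N/m\to\infty$. The representation (11) then has vanishing error, and the law of $d(T,S)$ does not depend on $M$. Take $M=I$.

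Under $P_I$, Lemma 2(b) and (8) give $F_{\mathcal I}(C)\xrightarrow{d}N(1,2)$. The same therefore holds under (11). There, with $D=|\bar H-I|^2/\omega^2$,

$$F_{\mathcal I}(C)=Q_{\mathcal I}(\xi)+\lambda_\kappa+D+o_P(1+D).$$

The first term is independent of $D$ and tends in law to $N(0,2)$. So $D$ is tight, and comparing characteristic functions shows that its only limit point is the constant $1-\lambda_\kappa$. By (3), $d(T,S)^2/\omega^2\to\gamma_\kappa$ in probability.

Finally, if $\kappa=0$, then $\|\Gamma_u-\mathcal I\|_F=o(m)$ on $U_m$. By Lemmas 1 and 6 and (F5), the representation $z=Lu$ with $a_m\to1$ already has vanishing error. For this representation, $T\propto LL^H=S$. ∎

## IV. NUMERICAL ILLUSTRATION

The values below are computed from the limit formulas, not from Monte Carlo runs.

| $N/m^2$ | Cores saved, in units of $N/m$ | Least $d^2$, in units of $m/N$ |
|---|---|---|
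| at most 1 | 0 | 1 |
| 2 | 0.086 | 0.914 |
| 4 | 0.25 | 0.75 |
| 16 | 0.5625 | 0.4375 |
| 100 | 0.81 | 0.19 |
| $\infty$ | 1 | 0 |

The gain appears slowly. Even at $N=100m^2$, 19% of the squared distance found in [1] is unavoidable.

Formula (5) also gives the error of the variance-matching choice $n\approx Nm/(m+1)$. For $\kappa=1$, the substitution $x=4\sin^2t$ yields

$$\int(1-x)_+^2\,d\mu_1=\frac4\pi\int_0^{\pi/6}\cos^2(3t)\,dt=\frac13 .$$

The least error then tends to $\operatorname{erf}(1/(4\sqrt3))\approx0.162$. For $m\ll N\ll m^2$, it tends to $\operatorname{erf}(1/4)\approx0.276$.

## V. CONCLUSION

For $m\to\infty$ and $N/m\to\infty$, we have found, up to $o(N/m)$, the least number of Gaussian cores that generate the directions of a CES sample with vanishing error. We have also found, to first order, the least worst-case distance between their SCM and any estimator based on those directions. For $N\le m^2$, the construction of Drašković and Pascal cannot be improved by changing the cores, the estimator or both. Once $N/m^2$ stays above one, better cores exist, and the gain equals the lower edge of a Marchenko–Pastur law. The proofs do not cover $N=O(m)$, and they give no rate of convergence.
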